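# Every Neutral Polynomial-Time Voting System Can Be Efficiently Controlled by Deleting a Small Fraction of a Large Impartial-Culture Electorate

Claude

*Autonomous unpublished manuscript*

## Abstract

Several voting systems, among them sincere-strategy preference-based approval voting (SP-AV), make every standard type of constructive control NP-hard. Erdélyi, Nowak, and Rothe proposed studying such protection in typical elections. We prove a limit that applies to every neutral system that always selects at least one winner and whose winners are computable in polynomial time. For each $\varepsilon>0$, we give one randomized polynomial-time algorithm that uses the system as a black box. In an impartial-culture election with $n$ voters, $n$ large, and $m\le n^{1-\varepsilon}$ candidates, it makes any designated candidate a (possibly tied) winner with probability at least $1-1/n$ by deleting at most $\varepsilon n$ voters. No ballot is added or changed.

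For every fixed error probability we also obtain smaller budgets. In polynomial time, $O(\sqrt n)$ deletions keep any candidate from being the unique winner, whatever $m$ is. With unlimited time, or in polynomial time for fixed $m$, $O(\sqrt{nm})$ deletions make any designated candidate a winner. Plurality voting shows that this last bound is optimal.

## 1 Introduction

The person who organizes an election, traditionally called the *chair*, may be able to change its result by deciding who takes part. Bartholdi, Tovey, and Trick [BTT92] suggested computational complexity as a defense against such *control*: a successful intervention does little harm if the chair cannot find it. They studied *constructive* control, whose goal is to elect a given candidate. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added *destructive* control, whose goal is to defeat one.

A search followed for systems with easy winner determination and many NP-hard control problems. Copeland voting [FHHR09] and SP-AV [ENR09] resist every standard type of constructive control. Fallback voting [EFRS15] and normalized range voting [Men13] resist twenty of the twenty-two standard types. Resistances of different systems can also be combined in an artificial hybrid [HHR09].

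These are worst-case results. Erdélyi, Nowak, and Rothe [ENR09] closed their paper by proposing a typical-case study of SP-AV and of other voting systems. Experiments suggest that particular systems are often easy to control (see Rothe and Schend [RS13]). For generalized scoring rules with a fixed number of candidates, Xia [Xia12] determined the possible orders of magnitude of the number of voters that must be added or deleted. Such findings leave open the hope behind the whole search, namely that a sufficiently ingenious system could defeat every efficient chair.

For manipulation by a single voter, the corresponding hope is limited by the quantitative Gibbard–Satterthwaite theorems [FKKN11, IKM12, MR15]. The purpose of this paper is to prove a limit of similar generality for control. We assume only that the system treats the candidates equally, always selects at least one winner, and can be evaluated efficiently. It may use rounds, weights, districts, or cryptography. We show that an efficient chair who can delete a small constant fraction of a large electorate can make any given candidate a winner of almost every election.

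The closest earlier results concern collective coin flipping. Bar-Joseph and Ben-Or [BB98] showed that, in a one-round game with $n$ independent inputs and $m$ outcomes, some outcome can almost always be forced by hiding $O(m\sqrt{n\log n})$ inputs. Their proof gives no efficient way to find these inputs. Etesami, Mahloujifar, and Mahmoody [EMM20] gave an efficient algorithm that forces any outcome of inverse-polynomial probability, but it *rewrites* inputs. In an election, that is bribery. Table 1 compares the consequences for voting.

| Action and goal | Voters affected | Running time | Reference |
|---|---|---|---|
| Deleting, constructive | $O(m\sqrt{n\log n})$ | unrestricted | [BB98] |
| Rewriting, constructive | $O(\sqrt{n\log m})$ | polynomial | [EMM20] |
| Deleting, constructive, $m\le n^{1-\varepsilon}$ | $\varepsilon n$ | polynomial for fixed $\varepsilon$ | Theorem 3.1(1) |
| Deleting, constructive | $O(\sqrt{nm})$ | polynomial for fixed $m$ | Theorem 3.1(2) |
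| Deleting, destructive | $O(\sqrt n)$ | polynomial | Theorem 3.1(3) |
| Deleting, constructive | $O(\sqrt{nm})$, optimal | unrestricted | Theorem 3.2 |

**Table 1.** Bounds that hold for every neutral system under impartial culture, for a fixed error probability.

Our main algorithm first replaces the winner by a *repairable* winner. This is a candidate who can still be elected, by further deletions, after any $O(\log n)$ voters have been removed. The algorithm then imagines an election whose repairable winner is the designated candidate. This election arises from the real one by deletions and only $O(\log n)$ forged ballots. Finally, it deletes the voters whose ballots were forged and repairs the result.

Section 2 defines the model and discusses its scope. Section 3 states and proves the results. Section 4 concludes with open questions.

## 2 Preliminaries

### 2.1 Elections and Cultures

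An election $(C,V)$ consists of a set $C$ of $m\ge2$ candidates and a list $V$ of $n$ named voters, each with one ballot. We allow any ballot format in which there are finitely many ballots over $C$ and candidates can be renamed in polynomial time. Examples are rankings, approval sets, and SP-AV ballots, which are rankings with an approval line.

A *voting system* maps every election, including one without voters, to a nonempty set of winners. It is *polynomial-time* if this set can be computed in polynomial time.

**Definition 2.1.** A voting system is *neutral* if renaming the candidates in all ballots renames the winners in the same way. A *neutral culture* draws the ballots independently, each from a distribution that is invariant under renaming the candidates. Different voters may have different distributions.

The standard example is *impartial culture*, in which every ballot is uniformly distributed. Probabilities under impartial culture are fractions of all elections of the given size.

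### 2.2 Control by Deleting Voters

**Name:** Control by Deleting Voters.

**Instance:** An election $(C,V)$, a designated candidate $p\in C$, and a budget $\ell$.

**Question (constructive):** Is there a set of at most $\ell$ voters after whose removal $p$ is a winner?

**Question (destructive):** Is there a set of at most $\ell$ voters after whose removal $p$ is not the unique winner?

Our algorithms find such a set. They can check it, so when they fail they report failure and never give a wrong answer.

### 2.3 A Brief Discussion of the Model

The constructive question allows ties, whereas [ENR09] asks for a unique winner. A theorem about all neutral systems has to allow them, since the system in which everybody always wins is neutral. The two questions agree, for $\ell<n$, if the system breaks ties neutrally, for example by the ranking of the first remaining voter. Section 3.5 treats unique winners under a different assumption.

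Deleting voters at random does not suffice. Suppose that the favorite of the first remaining voter wins. Then the chair typically has to delete a particular set of $\Theta(m)$ voters, and a random choice does so with probability exponentially small in $m$. A general system may have many such layers, and the voters who matter may depend on the ballots.

Our results bound the budget that an efficient chair needs. They do not show that the *smallest* successful set of voters is easy to find.

### 2.4 Outcome Functions and Attacks

Identify $C$ with $\Sigma=\mathbb Z_m$, and let $\Gamma=\Sigma\cup\{\bot\}$. The *blank* $\bot$ stands for a deleted voter. For $y\in\Gamma^n$ and $D\subseteq[n]=\{1,\dots,n\}$, let $y\setminus D$ be $y$ with the positions in $D$ blanked. An *outcome function* is any function $f$ on $\Gamma^n$ with values in $\Sigma$.

**Definition 2.2.** An *attack with budget $\ell$ and error $\delta$* is a randomized algorithm with oracle access to $f$ that works in two phases. First it announces an outcome $c$. Then it receives a uniformly random $x\in\Sigma^n$ and outputs a set $D$. With probability at least $1-\delta$, we must have $|D|\le\ell$ and $f(x\setminus D)=c$.

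An attack chooses its own outcome. Neutrality will let us replace that outcome by $p$. For a ballot $u$ and $s\in\Sigma$, let $u+s$ be the ballot in which each candidate $c$ has been renamed $c+s$.

**Construction 2.3.** Given ballots $u_1,\dots,u_n$, draw $x\in\Sigma^n$ uniformly and put $u_i'=u_i-x_i$. A string $y\in\Gamma^n$ represents the election in which voter $i$ is absent if $y_i=\bot$ and casts $u_i'+y_i$ otherwise. Let $f(y)$ be the lowest-numbered winner of that election.

The real election is represented by $x$. We write $x+s$ for the string obtained by adding $s$ in every position.

**Proposition 2.4.** *Suppose that the system and the culture are neutral.*

1. *The string $x$ is independent of $(u_1',\dots,u_n')$, and hence of $f$.*
2. *If $f((x+s)\setminus D)=c$, then $c-s$ is a winner of the real election after the voters in $D$ are deleted.*
3. *An attack that works for all outcome functions gives an algorithm for constructive control with the same budget and error.*

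**Proof.** For every fixed $x$, the list $(u_i')$ has the same distribution as $(u_i)$. This proves the first claim. The second is neutrality of the system. For the third, let the attack announce $c$ and give it the input $x+(c-p)$. This input is uniform and independent of the first phase. Now apply the second claim. ∎

We use the following conventions. A step succeeds *with high probability* if its error can be reduced to $2^{-t}$ at a cost polynomial in $t$. We choose $t$ so that all such errors add up to at most $2^{-n}$. This includes the error from simulating rational probabilities with fair coins. We also use the Chernoff bound: a binomial variable with mean $\lambda n$ exceeds $2\lambda n$ with probability at most $e^{-\lambda n/3}$.

## 3 Results for Neutral Voting Systems

The first part of the following theorem is our main result. Probabilities are taken over the election and the algorithm's coins.

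**Theorem 3.1.** *Fix $\varepsilon,\delta\in(0,1/2)$. There are randomized algorithms with the following properties for every neutral polynomial-time voting system, every neutral culture, and all sufficiently large $n$.*

1. *If $m\le n^{1-\varepsilon}$, then any designated candidate is made a winner in polynomial time, with probability at least $1-1/n$, by deleting at most $\varepsilon n$ voters.*
2. *If $m$ is fixed, then any designated candidate is made a winner in polynomial time, with probability at least $1-\delta$, by deleting $O(\sqrt{nm\log(1/\delta)})$ voters.*
3. *For arbitrary $m$, destructive control is achieved in polynomial time, with probability at least $1-\delta$, by deleting $O(\sqrt{n\log(1/\delta)})$ voters. Here the designated candidate may be chosen after the election is drawn.*

*The algorithms use the system only to compute winners, and they need not know the culture. The degrees of the polynomials may depend on the fixed parameters.*

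The second theorem determines what a chair with unlimited time can guarantee.

**Theorem 3.2.**

1. *Consider any voting system and any independently drawn ballots. Let $\varphi_c$ be the probability that $c$ cannot be made a winner by deleting at most $\ell$ voters. Then*
$$\prod_{c\in C}\varphi_c\le e^{-\ell^2/(2n)}.$$
*In particular, if the system and the culture are neutral, then $\varphi_p\le e^{-\ell^2/(2nm)}$ for every $p$.*
2. *For plurality voting under impartial culture with $n\ge m$, making $p$ a winner requires more than $\sqrt{nm}/12$ deletions with probability at least $1/32$.*

Part 2 also shows that Theorem 3.1(1) cannot be extended to $m=n$.

### 3.1 Susceptibility in Random Elections

Bar-Joseph and Ben-Or's argument finds $m$ nearby inputs and hides the positions where they differ. We obtain such inputs from a version of Marton's coupling [Mar86] for many distributions.

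For a distribution $P$ on strings, $P(b\mid\sigma)$ is the probability that the letter $b$ follows the prefix $\sigma$. We call these the *transition probabilities* of $P$. We write $\mathrm{KL}$ for relative entropy, with natural logarithms.

**Lemma 3.3.** *Let $\mu=\mu_1\times\dots\times\mu_n$ be a finite product distribution, and let $P_1,\dots,P_q$ be distributions on its support. There are jointly distributed strings $y^1,\dots,y^q$ and a set $D$ such that $y^j$ has distribution $P_j$, all the strings agree outside $D$, and*
$$\mathbb E|D|\le\Big(2n\sum_{j=1}^q \mathrm{KL}(P_j\|\mu)\Big)^{1/2}.$$
*Given any one string $y^j$ and oracles for the transition probabilities, $D$ can be sampled from its conditional distribution in time polynomial in $n$, $q$, and the alphabet size.*

**Proof.** We generate the strings from left to right. At position $i$, put
$$P_{j,i}(b)=P_j(b\mid y^j_1\cdots y^j_{i-1}),\qquad g(b)=\min_jP_{j,i}(b).$$
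With probability $g(b)$, append $b$ to every string. With the remaining probability $\eta_i=1-\sum_bg(b)$, put $i$ into $D$ and draw the letters $y_i^j$ independently from $(P_{j,i}-g)/\eta_i$.

Given the entire past, $y^j_i$ has distribution $P_{j,i}$. Hence $y^j$ has distribution $P_j$, and we may equally well draw all of $y^j$ first. At position $i$, the other strings then copy $y^j_i$ with probability $g(y^j_i)/P_{j,i}(y^j_i)$. Otherwise $i$ enters $D$ and they draw their letters as above. This is the required sampler.

Let $r_j(b)=P_{j,i}(b)/\mu_i(b)$, and write $t_+=\max\{t,0\}$. For all $r\ge0$ we have $(1-r)_+^2\le2(r\ln r-r+1)$. Therefore
$$\eta_i=\sum_b\mu_i(b)\max_j\big(1-r_j(b)\big)
\le\Big(\sum_j\sum_b\mu_i(b)\big(1-r_j(b)\big)_+^2\Big)^{1/2}
\le\Big(2\sum_j\mathrm{KL}(P_{j,i}\|\mu_i)\Big)^{1/2}.$$
The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(P_{j,i}\|\mu_i)=\mathrm{KL}(P_j\|\mu)$. Since $\mathbb E|D|=\sum_i\mathbb E\eta_i$, the bound follows from the Cauchy–Schwarz inequality. ∎

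**Proof of Theorem 3.2.** For part 1, we may assume that every $\varphi_c$ is positive. Let $\mu$ be the distribution of the ballots. Let $P_c$ be $\mu$ conditioned on the event that $c$ cannot be made a winner within the budget. Then $\mathrm{KL}(P_c\|\mu)=\ln(1/\varphi_c)$.

Apply Lemma 3.3. Deleting $D$ turns all the elections $y^c$ into the same election, which has some winner $c'$. By the definition of $P_{c'}$, this forces $|D|>\ell$. Thus
$$\ell^2\le2n\sum_c\ln(1/\varphi_c),$$
as claimed. Under neutrality, all the $\varphi_c$ are equal.

For part 2, let $X_c$ be the plurality score of $c$ minus that of $p$. A deletion lowers only one score, so at least $Y=\sum_{c\ne p}(X_c)_+$ deletions are needed.

For $c\ne p$, the variable $X_c$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $s^2=2n/m\ge2$, and $\mathbb EX_c^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|X_c|\ge s/2$. Consequently,
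$$\mathbb EY\ge(m-1)s/4,\qquad \mathbb EY^2\le(m-1)^2s^2/2.$$
By the Paley–Zygmund inequality, with probability at least $1/32$ we have $Y\ge(m-1)s/8>\sqrt{nm}/12$. ∎

### 3.2 Steering an Election with Few Forged Ballots

We first need to sample from a set one letter at a time. The method is the standard reduction from sampling to approximate counting [JVV86], with Monte Carlo estimates as in [EMM20].

**Lemma 3.4.** *Let $\mu$ be an explicitly given product distribution with full support on $\Sigma^n$ or $\Gamma^n$. Let $U$ be a set with a membership oracle and $\mu(U)\ge\alpha>0$, and let $0<\gamma<1$. With high probability, one can construct a distribution $P$ with full support such that, for all $y$,*
$$(1-\gamma)\,\mu(y\mid U)\le P(y)\le\frac2\alpha\,\mu(y).$$
*The construction, and the exact evaluation of each transition probability of $P$, take time polynomial in $n$, $m$, $1/\alpha$, and $1/\gamma$.*

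**Proof.** Put $\zeta=\alpha\gamma/2$, $\xi=\gamma/(4n)$, and $h=\mathbf 1_U+\zeta$. For a prefix $\sigma$, let $M(\sigma)\ge\zeta$ be the mean of $h$ over $\mu$-random completions of $\sigma$.

Draw polynomially many strings from $\mu$, once and for all. Let $\widetilde M(\sigma)$ be the average of $h$ over the completions of $\sigma$ by their suffixes. There are at most $(m+2)^n$ prefixes. By Hoeffding's inequality and a union bound, with high probability $e^{-\xi}\le\widetilde M(\sigma)/M(\sigma)\le e^\xi$ for all of them.

For a prefix $\sigma$ of length $i-1$, define
$$P(b\mid\sigma)=\frac{\mu_i(b)\widetilde M(\sigma b)}{\sum_{b'}\mu_i(b')\widetilde M(\sigma b')}.$$
This is within a factor $e^{2\xi}$ of $\mu_i(b)M(\sigma b)/M(\sigma)$. Multiplying over all positions shows that $P(y)$ is within a factor $e^{\gamma/2}$ of $\mu(y)h(y)/(\mu(U)+\zeta)$.

The upper bound follows because $(1+\zeta)/(\mu(U)+\zeta)\le1/\alpha$. The lower bound follows because $e^{-\gamma/2}/(1+\gamma/2)\ge1-\gamma$. ∎

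For $0<\beta\le1/2$, let $\mu_\beta$ be the distribution on $\Gamma^n$ obtained from a uniform string in $\Sigma^n$ by blanking each position independently with probability $\beta$. We use the same symbol for the distribution of one letter.

The blanks leave the chair some slack. A letter can be made slightly more frequent than under $\mu_\beta$ by deleting it less often. Forgery is needed only for larger increases, and the next lemma shows that these are rare.

**Lemma 3.5.** *Let $P$ be a distribution with full support on $\Gamma^n$ such that $P(y)\le L\mu_\beta(y)$ for all $y$. Given the transition probabilities of $P$, one can turn a uniform $x\in\Sigma^n$ into a string $y$ with distribution $P$ in polynomial time. The sets*
$$A=\{i: y_i\notin\{x_i,\bot\}\},\qquad B=\{i:y_i=\bot\}$$
*of forged and blank positions satisfy, for every $K\ge0$,*
$$\Pr[|A|>K]\le\sqrt L\,(1+\beta/8)^{-K},\qquad \Pr[|B|>2\beta n]\le Le^{-\beta n/3}.$$

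**Proof.** Suppose that $\sigma=y_1\cdots y_{i-1}$ has been chosen. Set $y_i=x_i$ with probability $\min\{1,mP(x_i\mid\sigma)\}$. Otherwise, draw $y_i$ with probability proportional to
$$w(\bot)=P(\bot\mid\sigma),\qquad w(b)=\big(P(b\mid\sigma)-1/m\big)_+\quad(b\in\Sigma).$$
The second case has probability $\sum_{b\in\Gamma}w(b)$. Hence, given the entire past, $y_i$ has distribution $P(\cdot\mid\sigma)$. Moreover, position $i$ is forged with the letter $b\in\Sigma$ with probability $w(b)$. The bound on $|B|$ follows from $P\le L\mu_\beta$ and the Chernoff bound.

Put $\kappa=\beta/8$ and $r_b=P(b\mid\sigma)/\mu_\beta(b)$. Suppose that $b\in\Sigma$ and $w(b)>0$. Then $r_b>1/(1-\beta)$, so $\sqrt{r_b}-1\ge\beta/2=4\kappa$. Also $w(b)\le\mu_\beta(b)(r_b-1)$. It follows that
$$\frac{\kappa\,w(b)}{\sqrt{r_b}}\le2\kappa\,\mu_\beta(b)\big(\sqrt{r_b}-1\big)\le\tfrac12\mu_\beta(b)\big(\sqrt{r_b}-1\big)^2.$$
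Conditionally on the past, we therefore have
$$\mathbb E\left[\frac{(1+\kappa)^{\mathbf 1[i\in A]}}{\sqrt{r_{y_i}}}\right]
\le\sum_{b\in\Gamma}\mu_\beta(b)\Big(\sqrt{r_b}+\tfrac12\big(\sqrt{r_b}-1\big)^2\Big)
=\sum_{b\in\Gamma}\mu_\beta(b)\,\frac{r_b+1}2=1.$$
The product of the ratios $r_{y_i}$ over all positions is $P(y)/\mu_\beta(y)\le L$. Thus $\mathbb E(1+\kappa)^{|A|}\le\sqrt L$, and Markov's inequality completes the proof. ∎

### 3.3 Constructive Control with Many Candidates

It remains to get rid of the forged ballots. Simply deleting them may fail, because they were chosen for their effect on the outcome. Adapting the outcome function to one particular forged set may also fail, because steering the new function can forge a different set. We therefore construct an outcome that can be restored after the loss of *every* small set.

We need some Fourier analysis. Fix $0<\lambda\le1/2$, and let $W\subseteq[n]$ contain each element independently with probability $\lambda$. Every real function $F$ of $W$ has an expansion $F=\sum_{T\subseteq[n]}\widehat F(T)\chi_T$ in the orthonormal basis
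$$\chi_T(W)=\prod_{i\in T}\frac{\mathbf 1[i\in W]-\lambda}{\sqrt{\lambda(1-\lambda)}}.$$
We use the following case of the General Hypercontractivity Theorem.

**Theorem 3.6 (see [O'D14, Chapter 10]).** *If $0<\theta<1$ and $F$ takes values in $\{0,1\}$, then*
$$\sum_T(\theta\lambda)^{|T|}\widehat F(T)^2\le(\mathbb EF)^{2/(1+\theta)}.$$

Put $\rho=\theta\lambda/2$. The *noisy influence* of position $i$ is
$$I_i(F)=\sum_{T\ni i}\rho^{|T|}\widehat F(T)^2.$$
As in [KKL88, Fri98], hypercontractivity controls these influences. Since $|T|\le2^{|T|}$, Theorem 3.6 gives
$$\sum_iI_i(F)\le(\mathbb EF)^{2-2\theta}.\tag{1}$$

Noisy influences can be estimated by sampling. Obtain $W'$ from $W$ by retaining each coordinate with probability $\rho$ and redrawing it otherwise. Obtain $W''$ in the same way, except that coordinate $i$ is always redrawn. Then
$$I_i(F)=\mathbb E[F(W)F(W')]-\mathbb E[F(W)F(W'')].$$

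**Lemma 3.7.** *Let $k\ge1$ be an integer, and suppose that $e^{-\lambda n/3}\le1/(8m)$. Put*
$$\tau=\frac14\Big(\frac{\theta\lambda^2}8\Big)^k,\qquad \Delta=\frac{2(mk+1)(2m)^{2\theta}}\tau+k+2\lambda n.$$
*From any outcome function $f$ one can construct, with high probability, an outcome function $f'$ with the following property. For every $y\in\Gamma^n$ and every $A\subseteq[n]$ with $|A|\le k$, one can find, with high probability, a set $R$ such that*
$$A\subseteq R,\qquad |R|\le\Delta,\qquad f(y\setminus R)=f'(y).$$
*Constructing $f'$, evaluating it, and finding $R$ take time polynomial in $n$, $m$, and $1/\tau$, given an oracle for $f$.*

**Proof.** To compute $f'(y)$, start with $S_1=\emptyset$ and perform the following round for $t=1,\dots,mk+1$.

1. Choose an outcome $c_t$ such that the function $F_t(W)=\mathbf 1[f(y\setminus(S_t\cup W))=c_t]$ has mean $\pi_t\ge1/(2m)$.
2. Find a set $J_t$ that contains every $i$ with $I_i(F_t)\ge\tau\pi_t^2$ and no $i$ with $I_i(F_t)<\tau\pi_t^2/2$.
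3. Put $S_{t+1}=S_t\cup J_t$.

Let $f'(y)$ be the lowest-numbered outcome that occurs at least $k+1$ times among the $c_t$. It exists by the pigeonhole principle.

For steps 1 and 2, it suffices to estimate all outcome probabilities and noisy influences within $\tau/(100m^2)$. We take the outcome with the largest estimate $\tilde\pi_t$ and use $\frac34\tau\tilde\pi_t^2$ as the threshold for $J_t$. There are $(m+1)^n$ strings $y$. With polynomial sample sizes, a single random choice of the coins therefore makes all estimates accurate for all $y$, with high probability. We fix the coins, so that $f'$ is a function.

By (1), we have $|J_t|\le2\pi_t^{-2\theta}/\tau\le2(2m)^{2\theta}/\tau$. Hence $|S_t|$ never exceeds the first term of $\Delta$.

Now let $|A|\le k$. Call round $t$ *bad* if $\mathbb E[F_t\mid A\subseteq W]<\pi_t/2$. We claim that at most $k$ rounds are bad. We have
$$\mathbb E[F_t\mid A\subseteq W]-\pi_t=\sum_{\emptyset\ne T\subseteq A}\widehat F_t(T)\Big(\frac{1-\lambda}\lambda\Big)^{|T|/2}.$$
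In a bad round, some nonempty $T\subseteq A$ thus satisfies $|\widehat F_t(T)|\ge(\pi_t/2)\,2^{-k}\lambda^{k/2}$. Every $i\in T$ then has
$$I_i(F_t)\ge\rho^k\,\frac{\pi_t^2}4\Big(\frac\lambda4\Big)^k=\tau\pi_t^2,$$
so $i\in J_t$. Moreover, $i\notin S_t$, because $F_t$ does not depend on the coordinates in $S_t$. Each bad round therefore adds a new element of $A$ to the growing set $S_t$. This proves the claim.

It follows that some round $t$ with $c_t=f'(y)$ is not bad. In this round, the random set $R=S_t\cup A\cup W$ satisfies $f(y\setminus R)=f'(y)$ with probability at least $1/(4m)$. Its size exceeds $\Delta$ with probability at most $e^{-\lambda n/3}\le1/(8m)$. Repeated trials in every round find a suitable $R$ with high probability. ∎

We will have to remove $K=O(\log n)$ forged ballots. If we applied Lemma 3.7 with $k=K$, then $\Delta$ could exceed $n$. Instead, we apply the lemma a constant number of times to its own output. The running times then multiply, but the budgets only add.

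**Proof of Theorem 3.1(1).** By Proposition 2.4, it suffices to give a polynomial-time attack with budget $\varepsilon n$ and error $1/n$ on an arbitrary outcome function $f$. Decreasing $\varepsilon$ if necessary, we may assume that it is rational.

*Parameters.* Put
$$\beta=\varepsilon/4,\qquad\theta=\varepsilon/8,\qquad K=\left\lceil\frac{2\ln n}{\ln(1+\beta/8)}\right\rceil.$$
Then $K\le a\ln n$ for a constant $a$ that depends only on $\varepsilon$. Since $(\ln d)/d\to0$, we can choose a constant integer $d$ such that $\lambda=\varepsilon/(6d)$ satisfies
$$\frac ad\,\ln\frac8{\theta\lambda^2}\le\frac\varepsilon4.$$
Let $k=\lceil K/d\rceil$. In Lemma 3.7 we then have $1/\tau=O(n^{\varepsilon/4})$ and $(2m)^{2\theta}=O(n^{\varepsilon/4})$. Because $m\le n^{1-\varepsilon}$, for large $n$ the hypothesis of that lemma holds, and
$$\Delta=O(n^{1-\varepsilon/2}\log n)+2\lambda n\le3\lambda n.$$

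*First phase.* Put $f_0=f$ and $f_j=(f_{j-1})'$ for $j=1,\dots,d$. As $d$ is constant, $f_d$ can be evaluated in polynomial time. By sampling, find an outcome $c$ for which $U=f_d^{-1}(c)$ has $\mu_\beta(U)\ge1/(2m)$, and announce $c$.

Apply Lemma 3.4 with $\alpha=1/(2m)$ and $\gamma=1/(2n)$. It gives a distribution $P$ with $P(U)\ge1-1/(2n)$ and $P\le4m\mu_\beta$.

*Second phase.* Given $x$, obtain $y$, $A$, and $B$ from Lemma 3.5. Except with probability
$$\frac1{2n}+\frac{2\sqrt m}{n^2}+4me^{-\beta n/3},\tag{2}$$
we have $f_d(y)=c$, $|A|\le K$, and $|B|\le\varepsilon n/2$.

Split $A$ into sets $A_1,\dots,A_d$ of size at most $k$, and put $y^{(d)}=y$. For $j=d,\dots,1$, use Lemma 3.7 to find a set $R_j\supseteq A_j$ of size at most $\Delta$ such that $y^{(j-1)}=y^{(j)}\setminus R_j$ satisfies
$$f_{j-1}(y^{(j-1)})=f_j(y^{(j)}).$$
The lemma holds for all strings and all small sets, so it does not matter that $y$ and $A$ depend on the functions $f_j$. Output $D=B\cup R_1\cup\dots\cup R_d$.

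*Correctness.* The set $D$ contains every position at which $x$ and $y$ differ. Therefore $x\setminus D=y^{(0)}$, and
$$f(x\setminus D)=f_0(y^{(0)})=f_d(y)=c.$$
Its size is at most $\varepsilon n/2+3d\lambda n=\varepsilon n$. The total error is at most (2) plus $2^{-n}$, which is below $1/n$ for large $n$. ∎

### 3.4 Few Candidates and Destructive Control

For a bounded number of outcomes, the proof of Theorem 3.2 can be made algorithmic. We replace the elections in which control is impossible by those in which our current procedures fail. Berman, Haitner, and Tentes [BHT18] also used recursion of constant depth to strengthen an attack, in the setting of two-party coin flipping.

**Lemma 3.8.** *Fix $q\ge2$ and $0<\delta<1/2$. For outcome functions with at most $q$ given values and for sufficiently large $n$, there is an attack with budget $\ell=\sqrt{8nq\ln(4/\delta)}$ and error $2\delta$ that runs in time polynomial in $n$ and $m$.*

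**Proof.** Let $\mu$ be uniform on $\Sigma^n$. For each of the outcomes $c$ we keep a list of deterministic procedures, initially empty. A procedure on this list *succeeds* on $x$ if it returns a set $D$ with $|D|\le\ell$ and $f(x\setminus D)=c$. Let $U_c$ be the set of inputs on which no procedure on the list succeeds.

We proceed in rounds. A round begins by estimating each $\mu(U_c)$ within $\delta/4$. If some estimate is at most $3\delta/4$, we announce that outcome. In the second phase we run its list, which fails with probability at most $\delta$.

Otherwise $\mu(U_c)\ge\delta/2$ for every $c$. Apply Lemma 3.4 with $\alpha=\delta/2$ and $\gamma=1/(4q)$ to obtain distributions $P_c$. Each is within total variation distance $\gamma$ of $\mu(\cdot\mid U_c)$ and has $\mathrm{KL}(P_c\|\mu)\le\ln(4/\delta)$.

Couple these distributions by Lemma 3.3. Then $\mathbb E|D|\le\ell/2$, so $|D|\le\ell$ with probability at least $1/2$. The string $y^c\setminus D$ does not depend on $c$. Hence some outcome $c$ satisfies
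$$\Pr\big[|D|\le\ell\text{ and }f(y^c\setminus D)=c\big]\ge\frac1{2q}.$$
For this $c$, the sampler of Lemma 3.3 succeeds with probability at least $1/(4q)$ on an input drawn from $\mu(\cdot\mid U_c)$.

Define the *gain* of a coin sequence for this sampler as the measure of the inputs in $U_c$ on which it succeeds. Put $s=\delta/(32q)$. The expected gain is at least $4s$, so at least a fraction $2s$ of the coin sequences have gain at least $2s$. By trying all outcomes, sampling coin sequences, and estimating their gains, we find with high probability an outcome and a sequence with gain at least $s$. We add the resulting procedure to that outcome's list.

Every such round lowers $\sum_c\mu(U_c)$ by at least $s$, so there are at most $q/s$ of them. A new procedure makes polynomially many calls to earlier ones. Since the number of rounds is constant, the total time is polynomial. ∎

**Proof of Theorem 3.1(2) and (3).** Part 2 follows from Proposition 2.4 and Lemma 3.8, with $q=m$ and with $\delta/2$ in place of $\delta$.

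For part 3, take $f$ from Construction 2.3. Divide $\mathbb Z_m$ into two intervals of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Apply Lemma 3.8, with $q=2$ and with $\delta/6$ in place of $\delta$, to the function that tells which interval contains $f(y)$. Let $H$ be the announced interval.

The complement of $H$ is an interval of length at least $m/3$. Thus there are shifts $s_1,s_2,s_3$ with
$$(H-s_1)\cap(H-s_2)\cap(H-s_3)=\emptyset.$$
Run the second phase on each $x+s_i$ to obtain a set $D_i$. With probability at least $1-\delta$, all three runs succeed. By Proposition 2.4, deleting $D_i$ from the real election then leaves a winner in $H-s_i$. Every candidate $p$ lies outside one of these three sets, and after the corresponding deletion $p$ is not the unique winner. ∎

### 3.5 Unique Winners in Stable Elections

Call an election *$K$-stable* if it has a unique winner who remains the unique winner whenever at most $K$ voters are deleted. For systems whose elections are usually stable, no repair is needed. Greater stability then lets the chair use a smaller rate of blanks.

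**Theorem 3.9.** *Consider a neutral polynomial-time system and a neutral culture. Let $0<\delta<1/6$, let $\ell$ be an integer with $3\ln(4m/\delta)\le\ell\le n/2$, and put*
$$K=\left\lceil\frac{9n}{\ell}\,\ln\frac{2\sqrt m}{\delta}\right\rceil.$$
*Suppose that a random election, after each voter is removed independently with probability $\ell/n$, is $K$-stable with probability at least $1-\delta$. Then any designated candidate can be made the unique winner, with probability at least $1-6\delta$, by deleting at most $2\ell+K$ voters. The running time is polynomial in the input size and $1/\delta$.*

**Proof.** Put $\beta=\ell/n$. Use Construction 2.3 and condition on $(u_i')$. Let $\eta$ be the $\mu_\beta$-measure of the strings that represent elections that are not $K$-stable. By hypothesis, $\mathbb E\eta\le\delta$.

Let $U$ be the set of strings representing elections with unique winner $p$, and let $U'$ be its $K$-stable part. By neutrality, $\mu_\beta(U)\le1/m$ and $\mu_\beta(U')=(1-\eta)/m$.

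Suppose that $\eta\le1/2$. Apply Lemma 3.4 to $U$ with $\alpha=1/(2m)$ and $\gamma=\delta$, and then apply Lemma 3.5 with $L=4m$. The resulting string lies in $U'$ with probability at least $1-\delta-\eta$. Since $\ln(1+\beta/8)\ge\beta/9$, each of the events $|A|>K$ and $|B|>2\ell$ has probability at most $\delta$. If the string lies in $U'$ and neither event occurs, deleting $A\cup B$ makes $p$ the unique winner within the budget.

The conditional error is thus at most $3\delta+2\eta+2^{-n}$. This bound is trivial when $\eta>1/2$. Averaging, and using $2^{-n}\le\delta$, proves the theorem. ∎

For example, consider SP-AV with uniformly random admissible ballots. After the random removals, the score difference of two candidates is a sum of $n$ independent symmetric steps in $\{0,\pm1\}$, each nonzero with probability at least $1/6$. It takes any given value with probability $O(1/\sqrt n)$. By a union bound over pairs of candidates, the stability hypothesis holds for some $\ell=O(\sqrt n\,m^2\delta^{-1}\log(m/\delta))$, provided that this value is at most $n/2$.

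## 4 Conclusions and Open Questions

A voting system can make all standard types of constructive control NP-hard. We have shown that no neutral polynomial-time system can turn this into protection of typical impartial-culture elections against a chair who may delete a constant fraction of the voters. This holds for up to $n^{1-\varepsilon}$ candidates, when ties count as victories or are broken neutrally. Against destructive control, the protection already ends at a budget of order $\sqrt n$. In each case, one algorithm works for every system.

We have not determined the smallest budget that an efficient chair needs for constructive control when the number of candidates grows. Unlimited time achieves $O(\sqrt{nm})$, whereas our general polynomial-time guarantee is $\varepsilon n$, with an exponent that depends on $\varepsilon$. Is $\sqrt n\cdot\mathrm{poly}(m)$ always achievable in polynomial time, at least for anonymous systems? We also leave open which general limits hold for candidate control, and for cultures with dependent ballots.
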